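# The Time–Space Complexity of Matrix Searching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a read-only $n\times m$ totally monotone matrix and let $N=n+m$. We show that with $S\ge\log^3N$ bits of workspace and write-only output, the time needed to report the position of the maximum in every row is $\Theta(n+m+m\log n/\log S)$. The lower bound holds for all $S\ge\log N$, even for randomized algorithms that compute arbitrarily with the entries and report the rows in any order. In the same model it gives an $\Omega(n\log n/\log S)$ bound for all farthest neighbors in a convex polygon and for the convex hull of sorted points. In contrast, we give a deterministic algorithm that uses $O(n+m)$ time and polylogarithmic space and reports two positions in each row, one of which holds the maximum. Hence the largest entry of a totally monotone matrix can be found in linear time and polylogarithmic space.

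**Key Words.** Totally monotone matrix, Time–space tradeoff, Branching program, All-farthest neighbors, Convex hull, Wire routing.

## 1. Introduction

The *maximum problem* for an $n\times m$ matrix asks for the position of the leftmost maximum in each row. If these positions move to the right from row to row, divide-and-conquer finds them in $O(n+m\log n)$ time. Aggarwal, Klawe, Moran, Shor, and Wilber [1] proved that the logarithm is necessary when nothing more is known. They also showed that it disappears when every submatrix has the same property, that is, when the matrix is *totally monotone*. This gave a linear time algorithm for finding a farthest neighbor of every vertex of a convex polygon, among other applications.

The faster algorithm also uses more memory. Divide-and-conquer stores $O(\log n)$ indices, whereas the algorithm of [1] stores a list of up to $n$ columns. Since the entries are normally computed on demand, such lists make up all of its workspace. We ask whether total monotonicity alone removes the logarithm, or whether the memory is needed as well.

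Similar questions have been studied for other linear time algorithms that maintain a stack; see the survey [3]. Chan and Chen [8] compute the convex hull of sorted points in $O(n\log_p n)$ expected time with $O(p\log_p n)$ words. Barba *et al.* [4] give a general method for compressing a stack. Asano and Kirkpatrick [2] find all nearest larger neighbors in $O(n\log_p n)$ time with $O(p)$ words, and prove a lower bound for pointer machines. For unrestricted computation, Borodin and Cook [6] and Beame [5] have proved lower bounds on the product of time and space for sorting. A superlinear bound on that product cannot describe the maximum problem tightly, since $n^\varepsilon$ space already permits linear time.

We show that the answer depends on what must be reported. For a square matrix and $S\ge\log^3 N$ bits of workspace, listing the row maxima takes $\Theta(n+n\log n/\log S)$ time. Thus linear time requires $n^{\Omega(1)}$ space, and with polylogarithmic space no algorithm gains more than a factor $O(\log\log n)$ over divide-and-conquer. This remains true for farthest neighbors in a convex polygon. On the other hand, if two candidates may be named for each row, then deterministic linear time and polylogarithmic space suffice. The same resources therefore suffice for finding the largest entry of the matrix. The exponent in this space bound is large, and the algorithm is not meant to be practical.

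Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the linear time algorithm. Section 5 matches the lower bound for matrices of every shape. Section 6 treats farthest neighbors, convex hulls, and wire routing.

## 2. The Matrix Problem with Bounded Workspace

Logarithms are to base 2, and $N=n+m$. Column $j$ *beats* column $j'$ in row $i$ if $A(i,j)>A(i,j')$, or if the entries are equal and $j<j'$. The *winner* of a set of columns in a row is the member that beats all the others. We write $j(i)$ for the winner of all columns in row $i$. Total monotonicity is equivalent to the following property.

> $(*)$ Let $j<j'$. If $j'$ beats $j$ in some row, it does so in every later row. Equivalently, if $j$ beats $j'$ in some row, it does so in every earlier row.

In particular, the winner of any fixed set is a nondecreasing function of the row. The *crossover* of $j<j'$ is the number of rows in which $j$ beats $j'$. An algorithm solves the maximum problem if it writes all the pairs $(i,j(i))$, in any order, and no other pairs.

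The input is read-only and the output is write-only. Our algorithms run on a random-access machine with words of $O(\log N)$ bits, on which two entries can be compared in constant time.

Our lower bounds hold in a stronger model. A *program with time $T$ and space $S$* has at most $2^S$ states at each of the times $1,\dots,T$. According to the time and the state, it probes one input item, writes one output item, or idles. The next state is an arbitrary function of the time, the state, and the value probed, if any. A randomized program is a probability distribution over programs, and it must be correct on each input with probability at least $2/3$. This model includes every algorithm with $S$ bits of workspace. By Markov's inequality, the bounds also apply to the expected time of algorithms that never err.

We use the algorithm of [1] in the following form.

**LEMMA 2.1.** *The row winners of a $u\times v$ totally monotone matrix can be generated, in increasing or decreasing order of rows, in $O(u+v)$ time with $O(\min(u,v))$ words.*

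**PROOF.** For $u\le v$, the time bound is Theorem 4.3 of [1]. Its procedure *REDUCE* reads the columns from left to right and retains $O(u)$ of those it has read. The rest of the computation takes $O(u)$ time and space. For $u>v$, treat $v$ rows at a time. □

## 3. An $\Omega(m\log n/\log S)$ Lower Bound for the Maximum Problem

The hard matrices contain rare columns, called spikes, that beat the ordinary columns throughout an interval of rows. The intervals come in $L$ very different lengths. Before reporting an ordinary column, a program must rule out spikes of every length, and it cannot remember for long that it has done so. We show that a typical column must therefore be probed once for each length. The union bound over states in Lemma 3.1 follows Borodin and Cook [6]. Adding disjoint costs from different time scales is an idea familiar from data structure lower bounds, such as those of Pătraşcu and Demaine [12].

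Let $m=nw$ for a positive integer $w$, and let $S\ge\max(2,\log m)$ be an integer. Put

$$B=2^{15}S^3,\qquad L=\lfloor\log n/\log B\rfloor,\qquad r_\ell=wB^{\ell-1}.$$

Assume $L\ge1$. Note that $L\le S$, $L\le m$, and $Br_L\le m$.

The input to the *spike problem* is a sequence $a_1,\dots,a_m$ with values in $\{0,\dots,L\}$. Position $j$ is a *spike of level $\ell$* if $a_j=\ell\ge1$. The positions $w,2w,\dots,nw$ are *sites*.

- A site is *covered* if, for some $\ell$, it is within distance $r_\ell$ of a spike of level $\ell$.
- A site is *clear* if, for every $\ell$, its distance from every spike of level $\ell$ exceeds $2r_\ell$.

A program must output every clear site and no covered site.

We choose the $a_j$ independently, giving each level $\ell\ge1$ the probability $p_\ell=1/(50Lr_\ell)$. A given site fails to be clear with probability at most $\sum_\ell(4r_\ell+1)p_\ell\le1/10$. Hence at least half of the sites are clear with probability at least $4/5$.

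An output of site $x$ is said to *$\ell$-certify* each position $j$ with $|j-x|\le r_\ell$. In a correct run every such position has $a_j\ne\ell$. A position is an *$(\ell,t)$-guess* if it is $\ell$-certified at some time $t'\ge t$ without having been probed during $[t,t')$. Let

$$g_\ell=4S/p_\ell=200SLr_\ell.$$

**LEMMA 3.1.** *Fix a deterministic program with space $S$ and time $T\le mL$. The probability that its run is correct and has more than $g_\ell$ distinct $(\ell,t)$-guesses for some $\ell$ and $t$ is at most $1/10$.*

**PROOF.** Fix $\ell$, $t$, and a state $v$. Start the program in state $v$ at time $t$ on a random input. Reveal $a_j$ when $j$ is first probed or first $\ell$-certified, whichever happens earlier. Positions certified by the same output are revealed one at a time. The guesses are exactly the positions revealed by certification.

The next position to be revealed is determined by the values already revealed. Thus, conditional on those values, each new guess has $a_j=\ell$ with probability $p_\ell$. The probability that there are at least $g_\ell$ guesses and none of the first $g_\ell$ has value $\ell$ is at most $(1-p_\ell)^{g_\ell}\le e^{-4S}$.

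There are at most $LT2^S\le m^32^S\le2^{4S}$ triples $(\ell,t,v)$. So this event occurs for some triple with probability at most $(2/e)^{4S}<1/10$. A correct run with too many $(\ell,t)$-guesses implies the event for the state that the run occupies at time $t$. □

**THEOREM 3.2.** *Every randomized program with space $S$ for the spike problem has time $T>mL/4$.*

**PROOF.** Suppose $T\le mL/4$. By averaging, some deterministic program is correct with probability at least $2/3$ on the random input. Since $2/3>1/5+1/10$, there is a run that outputs at least $n/2$ distinct sites and has at most $g_\ell$ distinct $(\ell,t)$-guesses for all $\ell$ and $t$. We count the probes in this run.

Let $V$ be the set of positions lying in $(x-w,x]$ for some output site $x$. Then $|V|\ge m/2$. Since $r_\ell\ge w$, every $j\in V$ is $\ell$-certified at some time. Let $t_\ell(j)$ be the first such time, so that

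$$t_L(j)\le t_{L-1}(j)\le\cdots\le t_1(j).$$

Put $W_\ell=4Lg_\ell\le800S^3r_\ell$. For each $\ell$ we discard two kinds of positions from $V$.

*Positions not probed during $(t_\ell(j)-W_\ell,\,t_\ell(j))$.* Divide time into consecutive windows of $W_\ell$ steps. If $t_\ell(j)$ lies in the window beginning at $t$, such a position is an $(\ell,t)$-guess. The number of these positions is therefore at most

$$\left(\frac{T}{W_\ell}+1\right)g_\ell\le\frac m{16}+\frac{200S^2m}{B}\le\frac m8.$$

*Positions with $t_\ell(j)<t_{\ell+1}(j)+W_\ell$, when $\ell<L$.* Divide $1,\dots,m$ into consecutive blocks of length $r_{\ell+1}$, the last possibly shorter. There are at most $2m/r_{\ell+1}$ blocks. Since $w$ divides $r_{\ell+1}$, a block that meets $V$ contains an output site. Let $t$ be the first time that a site of this block is output. That output $(\ell+1)$-certifies the whole block, so $t_{\ell+1}(j)\le t$ for all its positions.

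At most $2r_\ell$ positions of the block can be $\ell$-certified by sites outside it. Every other position of the kind being counted has $t\le t_\ell(j)<t+W_\ell$. It is therefore either probed during $[t,t+W_\ell)$ or is an $(\ell,t)$-guess. So the block contributes at most $2r_\ell+W_\ell+g_\ell\le2W_\ell$ positions. The total is at most

$$\frac{4mW_\ell}{r_{\ell+1}}\le\frac{3200S^3m}{B}<\frac m8.$$

For each $\ell$, at least $m/4$ positions remain. Each remaining $j$ is probed strictly between $t_{\ell+1}(j)$ and $t_\ell(j)$, where we set $t_{L+1}(j)=0$. For fixed $j$ these time intervals are disjoint. The run therefore makes at least $mL/4$ probes and at least one output, a contradiction. □

To pass to matrices, put $b_j=4r_\ell^2$ if $j$ is a spike of level $\ell$, and put $b_j=0$ for every other integer $j$. Define

$$f(x,j)=b_j-(x-j)^2.$$

The following two facts are immediate for a site $x$.

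**(a)** If $x$ is clear, then $a_x=0$ and $j=x$ is the unique maximizer of $f(x,j)$.

**(b)** If $x$ is covered by a spike $j$ and $a_x=0$, then $f(x,j)>0=f(x,x)$.

**THEOREM 3.3.** *For $S\ge\log N$, every randomized program with space $S$ for the maximum problem on $n\times m$ totally monotone matrices has time $\Omega(n+m+m\log n/\log S)$. This holds even when the entries are integers of $O(\log N)$ bits.*

**PROOF.** Writing the output takes $n$ steps. Locating one column of ones among columns of zeros takes $\Omega(m)$ steps.

Suppose $m\ge n$, and let $w=\lfloor m/n\rfloor$. Take the spike problem with $nw\ge m/2$ positions and space parameter $\lceil S\rceil+1$. If $L=0$, the bound $\Omega(m)$ suffices. Otherwise let $A(i,j)=f(iw,j)$. For $j<j'$, the difference $A(i,j')-A(i,j)$ increases with $i$, so $A$ is totally monotone.

A probe of $A(i,j)$ is simulated by at most one probe, of $a_j$. Whenever the program writes a pair of the form $(i,iw)$, we probe $a_{iw}$ and output the site $iw$ if the value is zero. Other pairs are ignored. By (a) and (b), this solves the spike problem with twice the time and one more bit of space. Theorem 3.2 gives the bound, since $\log B=O(\log S)$.

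If $m<n$, use the $m\times m$ instances with the last row repeated, and observe that $m\log n\le m\log m+n$. □

## 4. A Linear Time Algorithm for the Largest Entry in Polylogarithmic Space

The spikes of Section 3 may lie on either side of a site. We now show that each side alone can be handled in linear time, for every totally monotone matrix.

**THEOREM 4.1.** *There is a deterministic algorithm that, given an $n\times m$ totally monotone matrix, uses $O(n+m)$ time and $\log^{O(1)}N$ bits and reports two columns for each row $i$, at least one of which is $j(i)$. In particular, it finds a largest entry of the matrix within these bounds.*

The algorithm follows the winners of a sparse sample, once downward and once upward. Raman and Vishkin [13] used the winners of a random sample to guide a parallel algorithm. Here a preliminary pass chooses the sample deterministically from a small family.

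We may assume that $N$ exceeds a suitable constant. Put

$$\lambda=\lceil\log N\rceil,\qquad k=\lambda^5,\qquad\beta=\lambda^{29}.$$

Group the columns into *strips* of $\beta$ consecutive columns. Append copies of the last column until there are $M=k2^h$ full strips, with $h\ge0$ as small as possible. Then $\beta M=O(N)$ and $M\le N$. Number the strips $1,\dots,M$.

One strip beats another in a row if its winner beats the winner of the other. Property $(*)$ holds for strips: a column that beats every column of a strip to its left continues to do so in later rows. The same is true for any two disjoint intervals of columns. Comparing two strips in one row takes $O(\beta)$ time, so we can afford $O(M)$ such comparisons.

### 4.1. Two subroutines

We need the following result of Ding, restated for our conventions.

**FACT 1** ([9], Lemma 3.1). *Given $8H$ pairs of columns in a totally monotone matrix with $r\ge1$ rows, where $H\ge\lceil\log(r+1)\rceil$, one can find an integer $s\in[0,r]$, together with $H$ pairs whose crossovers are at most $s$ and $H$ pairs whose crossovers are at least $s$, deterministically in $O(H)$ time and space.*

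**LEMMA 4.2.** *The crossover of two strips can be computed in $O(\beta)$ time with $O(\beta)$ words.*

**PROOF.** We prune in the manner of Megiddo [11]. Maintain an interval of undecided rows, above which the left strip wins and below which the right strip wins. Also maintain a set of $x$ columns that contains the winner of the union of the two strips in every undecided row.

While $x\ge16\lambda$ and some row is undecided, form $8H$ disjoint pairs, where $H=\lfloor x/16\rfloor$. Apply Fact 1 to the undecided rows, numbered from 1. If $s>0$, find the winner in row $s$ by a scan.

If $s=0$ or that winner is in the left strip, the rows up to $s$ are decided. We delete the left column of each of the $H$ pairs with crossover at most $s$. Otherwise the rows from $s$ onward are decided, and we delete the right column of each of the $H$ pairs with crossover at least $s$. In both cases a deleted column loses to its partner in every row that remains undecided.

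An iteration takes $O(x)$ time and deletes at least $x/32$ columns. Once $x<16\lambda$, binary search on the rows finishes in $O(\lambda^2)$ time. □

The *stream* of a nonempty set $X$ of strips lists, in order, the maximal intervals of rows on which the winner of $X$ is constant, together with those winners. It has at most $|X|$ items.

**LEMMA 4.3.** *Suppose $X$ lies in a given interval of $z$ strips and membership in $X$ can be tested in constant time. Its stream can be generated, in either direction, in $O(\lambda\beta|X|+\lambda z)$ time with $O(\lambda)$ words.*

**PROOF.** Use divide-and-conquer on the rows. A call receives an interval of rows and two members of $X$ that bound their winners. If the bounds coincide, it reports the whole interval. Otherwise it scans the range between the bounds, finds the winner of the middle row, and recurses on both sides with that winner as a new bound. Adjacent reports with the same winner are joined.

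There are $O(\lambda)$ depths, and the ranges scanned at one depth overlap only at endpoints. Together these ranges contain at most $2z$ strips and at most $2|X|$ members of $X$, counted with multiplicity. □

A stream can be suspended and resumed, so several streams may be kept open together.

### 4.2. Sketches and the choice of a sample

Consider a complete binary tree whose leaves are the consecutive intervals of $k$ strips. Identify each node $J$ with the union of its leaves. The tree has at most $\lambda$ levels and fewer than $2M/k$ nodes.

Divide each node $J$ into $k$ equal intervals, called *pieces*. A piece is *occupied* if it contains the winner of $J$ in some row. The rows in which it does so form an interval. The winner of $J$ in the first of these rows is the *representative* of the piece. The *sketch* of $J$ lists the occupied pieces in order, with their row intervals and representatives. It takes $O(k)$ words and resembles a partially compressed block of Barba *et al.* [4].

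**LEMMA 4.4.** *All sketches can be generated in postorder, from either end of the tree, in $O(\beta M)$ time with $O(\beta+k\lambda)$ words.*

**PROOF.** At a leaf the pieces are single strips. Insert them from left to right, keeping the current winners and their row intervals on a stack. To insert a strip, compute its crossover with the top strip. If the new strip wins throughout the top strip's interval, pop the top strip and repeat. Otherwise the new strip takes the rows after the crossover, if there are any. If the stack is empty, it takes all rows. This needs $O(k)$ crossovers per leaf, and hence $O(\beta M)$ time in all by Lemma 4.2.

Now let $J$ have left child $J_1$ and right child $J_2$. To find a child's winner in a given row, look up the appropriate piece in its sketch and scan that piece. This uses $O(|J|/k)$ strip comparisons. Binary search therefore finds the number $\tau$ of rows in which $J_1$ beats $J_2$, using $O(\lambda|J|/k)$ comparisons.

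Restrict the first sketch to rows at most $\tau$ and the second to rows greater than $\tau$, dropping pieces whose intervals become empty. Only the first surviving piece of $J_2$ can need a new representative, and one more scan supplies it. Finally unite the $2k$ pieces in adjacent pairs, keeping the first surviving representative of each pair.

Over all internal nodes there are $O(\lambda^2M/k)=O(M)$ strip comparisons. The other work is $O(k\lambda)$ per node. A postorder traversal retains $O(\lambda)$ sketches at a time. □

For a set $R$ of strips, let $\operatorname{gap}(J,R)$ be the greatest number of consecutive representatives in the sketch of $J$ that all lie outside $R$. Define

$$\Phi(R)=|R|+\sum_J\bigl(\operatorname{gap}(J,R)+2\bigr)\frac{|J|}{k}.$$

**LEMMA 4.5.** *In $O(\beta M)$ time and with $O(\beta)$ words, one can deterministically find a nonempty set $R$ with $\Phi(R)\le8M/\lambda$. It is described by $O(1)$ words, and membership can be tested in constant time.*

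**PROOF.** We use a standard combination of reduction modulo a small prime [10] and linear hashing [7]. Choose $p$ uniformly among the first $\lambda^9$ primes exceeding $\lambda$. Then choose $a,b$ independently and uniformly from $\{0,\dots,p-1\}$. Let

$$R=\{1\}\cup\{\,t\in\{1,\dots,M\}:(at+b)\bmod p<\lceil p/\lambda\rceil\,\}.$$

For each $p$, a given strip satisfies the displayed inequality with probability between $1/\lambda$ and $2/\lambda$. Thus $\mathbf E|R|\le1+2M/\lambda\le3M/\lambda$.

Fix a set of $D=\lambda^3$ strips. The difference of two of their indices has at most $\lambda$ prime factors. So the indices fail to be distinct modulo $p$ with probability at most $D^2\lambda/\lambda^9=\lambda^{-2}$. When they are distinct, their hash values are pairwise independent. Chebyshev's inequality then shows that all of them miss $R$ with probability at most $\lambda/D=\lambda^{-2}$. Hence the set misses $R$ with probability at most $2\lambda^{-2}$.

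The representatives of a node do not depend on $R$. Divide them into at most $k/D$ consecutive groups of size $D$ and a smaller remainder. A run outside $R$ consists of full groups that miss $R$ and at most $2D$ further representatives. Therefore

$$\mathbf E\operatorname{gap}(J,R)\le2D+2k\lambda^{-2}=4\lambda^3.$$

Since $\sum_J|J|\le\lambda M$, we get $\mathbf E\,\Phi(R)\le3M/\lambda+5\lambda^4M/k=8M/\lambda$.

The primes are $O(\lambda^{10})$, so there are $O(\lambda^{29})=O(\beta)$ triples $(p,a,b)$. Keep a counter for each triple, initialized to the size of its set. Generate the sketches once. As each sketch appears, add its term of $\Phi$ to every counter, using $O(k)$ time per counter. The total time is $O(\beta M)$. Return a triple with the smallest counter. □

### 4.3. The two sweeps

Fix this set $R$, and let $\gamma(i)$ be its winner in row $i$. Once $\gamma$ has passed a node, only a small part of that node can still matter.

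Suppose that $\gamma(i)$ lies to the right of $J$ for some $i$, and let $i_J$ be the first such row. Let $P$ be the piece containing the winner of $J$ in row $i_J$. Define $C(J)$ to be the union of $P$ and the subsequent occupied pieces, up to and including the first of these subsequent pieces whose representative is in $R$. If there is no such piece, take all subsequent occupied pieces. The set $C(J)$ can be read from the sketch and stored as a table indexed by pieces. It contains at most $\operatorname{gap}(J,R)+2$ pieces, so

$$|R|+\sum_J|C(J)|\le8M/\lambda. \tag{1}$$

**LEMMA 4.6.** *If $i\ge i_J$ and the strip containing $j(i)$ belongs to $J$, then it belongs to $C(J)$.*

**PROOF.** This strip is the winner of $J$ in row $i$, so it lies in $P$ or a later occupied piece. Suppose it is outside $C(J)$. Then an occupied piece strictly between $P$ and its piece has a representative $s\in R$. The strip $s$ is the winner of $J$ in some row $i'$ with $i_J<i'<i$.

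The strip $\gamma(i')$ lies to the right of $J$, and it beats $s$ in row $i'$ because $s\in R$. It therefore beats every strip of $J$ in row $i'$. By $(*)$ it also does so in row $i$, a contradiction. □

For a leaf $Q$, let $I(Q)$ be the possibly empty interval of rows with $\gamma(i)\in Q$. The strips to the left of $Q$ are partitioned into at most $\lambda$ nodes, namely the left siblings of $Q$ and of its ancestors. Call these nodes *active*. Their sketches are the ones retained by the postorder traversal when it reaches $Q$. Each node is active for one interval of leaves, possibly empty.

The following procedure stops as soon as all rows have been treated.

> *SWEEP*
>
> Open the stream of $R$ and begin the traversal of Lemma 4.4. For each leaf $Q$, from left to right:
>
> 1. Close the streams of nodes that are no longer active. For each newly active node $J$, construct $C(J)$ and open its stream on the rows from $i_J$ onward. Here $i_J$ is the first row not yet treated.
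> 2. Advance the stream of $R$ to determine $I(Q)$.
> 3. Advance through $I(Q)$, cutting it into *segments* wherever the stream of an active node changes its winner. On each segment, apply Lemma 2.1 to the columns of the current winning strips of the active nodes' streams, if there are any.
> 4. Concurrently, apply Lemma 2.1 to the rows $I(Q)$ and the columns of $Q$. In each row, report the better of the columns supplied by steps 3 and 4.

**PROOF OF THEOREM 4.1.** Let $i\in I(Q)$. If $j(i)$ lies in $Q$, step 4 finds it. If it lies to the left of $Q$, its strip belongs to an active node $J$. By Lemma 4.6 this strip is in $C(J)$, so it is the current winner of that stream, and step 3 finds $j(i)$. In either case *SWEEP* reports $j(i)$.

Now perform the reflected sweep, from the last leaf and row to the first. Use the same sample, sketches, and relation "beats." In this sweep $i_J$ is the last row with $\gamma(i)$ to the left of $J$, and $C(J)$ extends leftward from $P$. Inequality (1) still holds. So does Lemma 4.6 with $i\le i_J$, since $(*)$ is symmetric and the proof needs only that a representative is the winner of $J$ in some row. This sweep reports $j(i)$ whenever it lies in $Q$ or to the right of $Q$. Thus one of the two reports for each row is $j(i)$.

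Choosing $R$ and generating the sketches take $O(\beta M)$ time. By Lemma 4.3 and (1), all streams together take $O(\beta M+\lambda^2M)$ time. The number of segments is at most

$$M/k+\sum_J|C(J)|=O(M/\lambda).$$

A segment of $u$ rows involves at most $\lambda\beta$ columns and costs $O(u+\lambda\beta)$. Step 3 therefore takes $O(n+\beta M)$ time in all. Step 4 costs $O(|I(Q)|+k\beta)$ per leaf, which has the same total. The running time is $O(n+\beta M)=O(N)$.

The largest demand for space is the $O(k\beta)$ words of step 4, so $O(\log^{35}N)$ bits suffice. To find a largest entry, retain the position of the largest entry reported. □

The two sweeps produce their candidates in opposite orders. Theorem 3.3 shows that, for square matrices, linear time and polylogarithmic space do not suffice to choose between them in every row.

## 5. Tight Bounds for the Maximum Problem

It remains to match Theorem 3.3. A multiway recursion, like the one used for convex hulls in [8], is enough.

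**THEOREM 5.1.** *For $S\ge\log^3N$, the maximum problem on $n\times m$ totally monotone matrices has time complexity*

$$\Theta\left(n+m+\frac{m\log n}{\log S}\right)$$

*with $O(S)$ bits of workspace, for both deterministic and randomized algorithms.*

**PROOF.** *The upper bound.* Let $d=\max(2,\lceil S/\log^2N\rceil)$, so that $d\ge S^{1/3}$. A recursive call receives a nonempty interval of rows and an interval of columns containing their winners. It selects $d$ evenly spaced rows, or all the rows if there are at most $d$, and finds their winners by Lemma 2.1. It then recurses on each remaining nonempty interval of rows. The column range of such a call is bounded by the winners of the adjacent selected rows, or by the old bound where there is no such row.

The depth is $O(1+\log n/\log d)$. Every row is selected once, and every call selects a row. The column ranges at one depth overlap only at endpoints, so their total length is at most $m$ plus the number of calls at that depth. The time is therefore $O(n+m+m\log n/\log S)$. Each call on the recursion stack holds $O(d)$ words, which gives $O(d\log^2N)=O(S)$ bits.

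*The lower bound* is Theorem 3.3. □

For $\log N\le S<\log^3N$ the lower bound still holds, but we do not claim that it is tight.

## 6. Applications

In Sections 6.1 and 6.2, one probe returns both coordinates of a point. We use the spike problem with $w=1$, so that $m=n$ and $0\le b_j\le4r_L^2\le n^2$. As in Theorem 3.3, the simulations double the time and add one bit of space. When $L=0$, the size of the output gives the required bound.

### 6.1. All farthest neighbors in a convex polygon

**THEOREM 6.1.** *Let the vertices of a convex $n$-gon be given in clockwise order, with integer coordinates of $O(\log n)$ bits. For $S\ge\log n$, every randomized program with space $S$ that reports a farthest neighbor of each vertex has time $\Omega(n+n\log n/\log S)$. For $S\ge\log^3n$, this time is attained deterministically with $O(S)$ bits.*

**PROOF.** The upper bound follows from Theorem 5.1 and the reduction to an $n\times(2n-1)$ totally monotone matrix in Section 2 of [1].

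For the lower bound we construct a polygon with $2n$ vertices. Put

$$c=2n^2,\qquad\delta=4n^3,\qquad u=(c-1)\delta,\qquad Y=u\delta/2,$$

and for $1\le i,j\le n$ let

$$P_i=(-\delta i,\;i^2),\qquad Q_j=(uj,\;Y-cj^2+b_j).$$

Every $Q_j$ is higher than every $P_i$, since $Y\ge8n^8$. Along the left-to-right chain $P_n,\dots,P_1,Q_n$, the slopes are negative and increasing until the last, which is positive. Along $P_n,Q_1,\dots,Q_n$, the first slope is positive. The others are negative and decreasing, because

$$-2c+b_{j-1}-2b_j+b_{j+1}<0.$$

Hence $P_1,\dots,P_n,Q_1,\dots,Q_n$ is a convex polygon in clockwise order. An odd number of vertices is obtained by adding $P_0=(0,0)$, which affects nothing below.

Write $e=cj^2-b_j+i^2$. Expanding $(uj+\delta i)^2+(Y-e)^2$ gives

$$|P_i-Q_j|^2=Y^2+\delta^2i^2+u\delta\,f(i,j)+e^2.$$

Here $f(i,j)$ is an integer and $e^2\le9n^8<u\delta$. Also $|P_i-Q_j|\ge u\ge4n^5$, while $|P_i-P_{i'}|\le5n^4$. Thus every farthest neighbor of $P_i$ is a vertex $Q_j$ for which $j$ maximizes $f(i,j)$.

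Each vertex depends on at most one $a_j$. Whenever $Q_i$ is reported as the farthest neighbor of $P_i$, probe $a_i$ and output $i$ if $a_i=0$. By (a) and (b) this solves the spike problem, and Theorem 3.2 applies. □

### 6.2. Convex hulls of sorted points

**THEOREM 6.2.** *For $S\ge\log n$, every randomized program with space $S$ that lists, in any order, the convex hull vertices of $n$ points sorted by $x$-coordinate has time $\Omega(n+n\log n/\log S)$. The same holds for the convex hull of a simple polygon. Integer coordinates of $O(\log n)$ bits suffice.*

**PROOF.** Take the points $(j,b_j-j^2)$ for $0\le j\le n+1$. Points $1,\dots,n$ lie strictly above the segment joining the first and last points. Thus the sequence also describes a simple polygon.

Since $(b_j-j^2)+2\mu j=\mu^2+f(\mu,j)$, a point $i\in\{1,\dots,n\}$ is a hull vertex exactly when it is the unique maximizer of $f(\mu,\cdot)$ for some real $\mu$. By (a), every clear site is a hull vertex.

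Conversely, suppose that $i$ is a hull vertex and $a_i=0$. Comparison with $i-1$ and $i+1$ gives $|\mu-i|\le1/2$. A spike $j$ of level $\ell$ covering $i$ would then satisfy

$$f(\mu,j)\ge4r_\ell^2-(r_\ell+1/2)^2>0\ge f(\mu,i),$$

which is impossible. So outputting the reported vertices $i\in\{1,\dots,n\}$ with $a_i=0$ solves the spike problem. □

Consequently the tradeoff of Chan and Chen [8] for sorted points is optimal when $S\ge\log^3n$.

### 6.3. Wire routing

The minimum separation problem asks how close two parallel components, at a fixed offset, can be placed while $n$ pairs of terminals are joined by wires obeying given design rules. Siegel and Dolev [14] divide the terminals into maximal blocks whose wires run in the same direction. These blocks can be found by one scan. The separation required by a block is the largest entry of a square matrix indexed by its terminals; see Section 6.2 of [1].

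Suppose, as in [1], that the design rules make these matrices totally monotone and that an entry can be computed in constant time and space. Applying Theorem 4.1 to each block then finds the minimum separation deterministically in $O(n)$ time and polylogarithmic space. Thus the linear time bound of [1] for this problem can be achieved with very little memory, whereas its linear time bound for all farthest neighbors requires $n^{\Omega(1)}$ bits.
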